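\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\Ehat}{\widehat{\mathbb{E}}}

\title{Convergence of DAIR through the Square Root of the Logistic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmented loss invariant regularization (DAIR) trains a model to incur similar losses on a sample and on its augmentation. Its main variant, DAIR-SQ, is nonconvex even for a linear classifier with logistic loss. \citet{dair} proved that gradient descent on this objective reaches gradient norm $\mathcal{O}\big((1+\lambda\sqrt{D_xD_\theta})D_x^2/\sqrt{T}\big)$, by computing the Hessian of the regularizer and estimating it entry by entry. In this paper, we give a short, self-contained proof that computes no Hessian. The square root $s$ of the logistic loss satisfies $|s''|\le s'\le 1/2$ on the whole real line, and the theorem follows by expanding one square. The same argument shows that, with a suitable step size, the bound $D_\theta$ on the parameters can be dropped.
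\end{abstract}

\section{Introduction}

Augmenting the training data is a common way to prepare a model for distribution shift. \citet{dair} strengthen this approach with DAIR-SQ, which penalizes the squared difference between the square roots of the losses on an original and an augmented sample. The penalty makes sense even when augmentation changes the label, but it destroys convexity. It also appears to threaten smoothness, since the derivatives of the square root blow up as the loss vanishes.

\textbf{Convergence of DAIR-SQ} for the logistic loss is Theorem 4 of \citet{dair}, and their Appendix C.3 is the only earlier proof that we know. It writes out the $2\times2$ Hessian of the penalty in the two margins and bounds its entries through three chains of inequalities. It then passes to the spectral norm, returns to parameter space by the chain rule, treats the Hessian of the unregularized loss in the same way, and invokes the classical analysis of gradient descent \citep{nesterov}.

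\textbf{Nonlinear least squares} offers another route. When a residual map is Lipschitz and smooth, its squared norm can be minimized with a step size determined by the size of the residual; see \citet{liu} and \citet{marumo}. \citet{orvieto} write a nonnegative loss as the square of its root in order to design adaptive step sizes. We borrow the least squares viewpoint and claim no novelty for it.

\textbf{Self-bounding inequalities} control a derivative of a loss by a lower derivative. The square root of a smooth nonnegative loss is Lipschitz \citep{srebro}, and the third derivative of the logistic loss is dominated by the second \citep{bach}. Our Lemma~\ref{lem:root} is of this kind. Its first-derivative bound, and the elementary inequality behind it, already occur inside the estimates of \citet{dair}.

In this paper, we observe that the DAIR-SQ penalty is the square of a residual that is \emph{globally} Lipschitz and smooth, and that a single logarithmic derivative proves this. Section~\ref{sec:main} states the results. The entire proof of the convergence theorem is in Appendices~\ref{app:root}--\ref{app:main}, and it uses nothing beyond one-variable calculus.

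\section{DAIR-SQ: A Least Squares View}
\label{sec:main}

The training set consists of finitely many pairs $z=(x,y)$, $\widetilde z=(\widetilde x,\widetilde y)$, with labels in $\{-1,1\}$ and inputs in $\mathbb{R}^d$. We assume throughout that $\|x\|,\|\widetilde x\|\le D_x$ in the Euclidean norm. The two labels in a pair may differ. We write $\Ehat$ for the average over pairs, and set
\[
\varphi(u)=\log(1+e^u),\qquad
\ell(z;\theta)=\varphi(-y\,\theta^\top x),\qquad
r(\theta)=\sqrt{\ell(z;\theta)}-\sqrt{\ell(\widetilde z;\theta)} .
\]
We call $r$ the \emph{residual} of the pair. For $\lambda\ge0$, the objective and the algorithm are
\begin{align}
F(\theta)&=\Ehat\left[\tfrac12\ell(z;\theta)+\tfrac12\ell(\widetilde z;\theta)+\lambda\, r(\theta)^2\right], \tag{DAIR-SQ}\\
\theta^{t+1}&=\theta^t-\eta\nabla F(\theta^t),\qquad t=0,1,\dots \tag{GD}
\end{align}

\subsection{Why is the square root harmless?}

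Where the logistic loss is small, its derivatives are just as small, and this cancels the singularity of the square root.

\begin{lemma}
\label{lem:root}
The function $s=\sqrt{\varphi}$ satisfies $|s''|\le s'\le\frac12$ on $\mathbb{R}$.
\end{lemma}

The proof is in Appendix~\ref{app:root}. The residual is a difference of two copies of $s$, so it inherits these bounds. Squaring it gives a quadratic upper bound on the objective (Appendix~\ref{app:upper}).

\begin{lemma}
\label{lem:upper}
For all $\theta,h\in\mathbb{R}^d$,
\[
F(\theta+h)\le F(\theta)+\nabla F(\theta)^\top h+\left(\tfrac18+\lambda+\lambda\,\Ehat|r(\theta)|\right)D_x^2\|h\|^2 .
\]
\end{lemma}

\subsection{How fast does gradient descent converge?}

Summing Lemma~\ref{lem:upper} along the trajectory yields Theorem 4 of \citet{dair} with explicit constants (Appendix~\ref{app:main}).

\begin{theorem}
\label{thm:main}
Let $T\ge1$ and suppose that $\|\theta^t\|\le D_\theta$ for $0\le t\le T$. Put
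\[
L=\left(\tfrac14+2\lambda+2\lambda\sqrt{1+D_xD_\theta}\right)D_x^2,\qquad
K=\left(1+\lambda\sqrt{D_xD_\theta}\right)D_x^2,
\]
and let $\Delta=F(\theta^0)-\min_{\|\theta\|\le D_\theta}F(\theta)$ be the initial gap. If $0<\eta\le1/L$, then
\begin{equation}
\label{eq:general}
\min_{0\le t<T}\|\nabla F(\theta^t)\|\le\sqrt{\frac{2\Delta}{\eta T}} .
\end{equation}
In particular, for $D_x,D_\theta\ge1$ and $\eta=c/K$ with any constant $0<c\le1/5$,
\begin{equation}
\label{eq:rate}
\min_{0\le t<T}\|\nabla F(\theta^t)\|
\le\sqrt{\frac{2\Delta}{c}}\,\sqrt{\frac{K}{T}}
\le\sqrt{\frac{2\Delta}{c}}\;\frac{(1+\lambda\sqrt{D_xD_\theta})D_x^2}{\sqrt T}.
\end{equation}
\end{theorem}

The last expression in \eqref{eq:rate} is the rate of \citet{dair}, at a step size of the order that they use. The middle expression is smaller by a factor $\sqrt K$.

Their statement does not name the iterate at which the gradient is measured, nor the constants inside $\mathcal{O}(\cdot)$. We read both as in the classical bound that ends their proof: the iterate is the best one, and the initial gap is absorbed in the constant. Appendix~\ref{app:readings} covers the remaining cases and readings. It extends the rate to radii below one, and shows that the last iterate obeys the rate asymptotically, although not uniformly in the starting point.

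\subsection{Do the parameters need to be bounded?}

The coefficient in Lemma~\ref{lem:upper} involves the residual at the current point only, and the objective itself controls that residual. As in the least squares analyses cited above, descent therefore sustains itself (Appendix~\ref{app:free}).

\begin{proposition}
\label{prop:free}
Let $L_0=\big(\tfrac14+2\lambda+2\sqrt{\lambda F(\theta^0)}\big)D_x^2$ and $0<\eta\le1/L_0$. With no assumption on the iterates, \eqref{eq:general} holds with $F(\theta^0)$ in place of $\Delta$. In particular, $\theta^0=0$ and $\eta=1/((1+3\lambda)D_x^2)$ give
\[
\min_{0\le t<T}\|\nabla F(\theta^t)\|\le D_x\sqrt{\frac{2(1+3\lambda)\log2}{T}} .
\]
\end{proposition}

Thus, from the zero initialization, the bound on the gradient grows only like $\sqrt\lambda$.

\section{Conclusion}

We proved the convergence theorem for DAIR-SQ by estimating the residual before squaring it. One scalar inequality replaces the computation and estimation of the Hessian. The argument also gives explicit constants and a version without bounded iterates. We leave open whether the dependence on $\lambda$ in Proposition~\ref{prop:free} is optimal.

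\section{Limitations \& Broader Impact}

Like the original theorem, our results concern binary linear classifiers trained with full gradients. They guarantee approximate stationarity, and say nothing about global optimality or about the robustness of the trained model. Their practical content is an explicit safe step size for an existing method.

\appendix
\section*{Appendix}

Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:main}. Appendix~\ref{app:readings} examines the conventions behind the $\mathcal{O}(\cdot)$ in the original statement, and is not used in Appendix~\ref{app:proofs}.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of the bounds on the square root (Lemma~\ref{lem:root})}
\label{app:root}

\begin{proof}
Let $p=\varphi'=1-e^{-\varphi}$. Then $p'=p(1-p)$ and $0<p\le\min\{1,\varphi\}\le s$. Hence $s'=p/(2s)\in(0,\frac12]$. Taking the logarithmic derivative of this formula gives
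\[
\frac{s''}{s'}=(1-p)-\frac{p}{2\varphi},
\]
which is a difference of two numbers in $[0,1]$.
\end{proof}

\subsection{Proof of the quadratic upper bound (Lemma~\ref{lem:upper})}
\label{app:upper}

\begin{proof}
Fix a pair and put $\delta=D_x\|h\|$. Along the line $\tau\mapsto\theta+\tau h$, both arguments of $\varphi$ are affine in $\tau$, with slopes in $[-\delta,\delta]$. By Lemma~\ref{lem:root}, the first and second derivatives of $r$ along this line are at most $\delta$ and $\delta^2$ in absolute value. By Taylor's theorem, the increment $\rho=r(\theta+h)-r(\theta)$ satisfies $|\rho|\le\delta$ and $|\rho-\nabla r(\theta)^\top h|\le\delta^2/2$. Therefore
\[
r(\theta+h)^2-r(\theta)^2=2r(\theta)\rho+\rho^2\le\nabla(r^2)(\theta)^\top h+\big(|r(\theta)|+1\big)\delta^2 .
\]
Since $\varphi''=p(1-p)\le\frac14$, each of the two losses at $\theta+h$ exceeds its linearization at $\theta$ by at most $\delta^2/8$. Add the bounds for the two losses and for $r^2$ with weights $\frac12,\frac12,\lambda$, and average over pairs.
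\end{proof}

\subsection{Proof of the convergence rate (Theorem~\ref{thm:main})}
\label{app:main}

\begin{proof}
Since $\varphi(u)\le1+|u|$, both square roots in $r(\theta^t)$ lie in $[0,\sqrt{1+D_xD_\theta}]$, and hence so does $|r(\theta^t)|$. Lemma~\ref{lem:upper} with $h=-\eta\nabla F(\theta^t)$ now gives
\begin{equation}
\label{eq:descent}
F(\theta^t)-F(\theta^{t+1})\ge\eta\left(1-\frac{\eta L}{2}\right)\|\nabla F(\theta^t)\|^2\ge\frac\eta2\|\nabla F(\theta^t)\|^2 .
\end{equation}
The left sides for $0\le t<T$ sum to at most $\Delta$, which proves \eqref{eq:general}. If $D_xD_\theta\ge1$, then
\[
L\le\left(\tfrac14+(2+2\sqrt2)\lambda\sqrt{D_xD_\theta}\right)D_x^2\le5K,
\]
so $\eta=c/K$ is admissible. Finally, $D_x\ge1$ gives $\sqrt K\le K$, and \eqref{eq:rate} follows.
\end{proof}

\subsection{Proof of the rate without bounded parameters (Proposition~\ref{prop:free})}
\label{app:free}

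\begin{proof}
By Cauchy--Schwarz, $\lambda\Ehat|r|\le(\lambda\cdot\lambda\Ehat r^2)^{1/2}\le\sqrt{\lambda F}$. So whenever $F(\theta^t)\le F(\theta^0)$, Lemma~\ref{lem:upper} gives \eqref{eq:descent} with $L_0$ in place of $L$, and in particular $F(\theta^{t+1})\le F(\theta^0)$. By induction this holds for every $t$. Sum over $t$ and use $F\ge0$. For $\theta^0=0$ we have $F(0)=\log2$ and $2\sqrt{\lambda\log2}\le\lambda+\log2$, so $L_0\le(1+3\lambda)D_x^2$.
\end{proof}

\section{Additional results on the form of the rate}
\label{app:readings}

\subsection{Small radii and hidden constants}

Write $B=D_xD_\theta$. In Theorem~\ref{thm:main}, the choice $\eta=1/L$ gives, for \emph{all} $D_x,D_\theta>0$,
\begin{equation}
\label{eq:allradii}
\min_{0\le t<T}\|\nabla F(\theta^t)\|\le5\sqrt{\max\{1,\Delta\}}\;\frac{(1+\lambda\sqrt B)D_x}{\sqrt T}.
\end{equation}
For $B\ge1$ this follows from \eqref{eq:general} and $L\le5K$. For $B<1$ we have $L\le5(1+\lambda)D_x^2$. Comparing with $\theta=0$ shows that $|\ell-\log2|\le B$ and $|r|\le B$ on the ball $\|\theta\|\le D_\theta$, so $\Delta\le B(2+\lambda B)$. Hence
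\[
2L\Delta\le10(B+\lambda B)(2+\lambda B)D_x^2\le20(1+\lambda\sqrt B)^2D_x^2,
\]
and \eqref{eq:general} again gives \eqref{eq:allradii}.

The rate $\mathcal{O}(K/\sqrt T)$ therefore holds for all radii. Its constant involves $\Delta$ and, when $D_x<1$, a factor $1/D_x$. Neither can be omitted, whatever the proof.
\begin{itemize}
\item Replacing $(x,\widetilde x,\theta^0,\eta)$ by $(\varepsilon x,\varepsilon\widetilde x,\theta^0/\varepsilon,\eta/\varepsilon^2)$ preserves $B$, $\Delta$ and $\eta L$. It multiplies the gradients by $\varepsilon$, but $K$ by $\varepsilon^2$.
\item Take $\lambda=0$, $d=1$, the single pair $z=\widetilde z=(1,1)$, and $\theta^0=-D_\theta$. Then $K=1$ and each step moves right by at most $\eta\le4$. So $\theta^t\le0$ and $|F'(\theta^t)|\ge\frac12$ for all $t\le D_\theta/4$, and $D_\theta$ may be arbitrarily large.
\end{itemize}

\subsection{The last iterate}

\begin{proposition}
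Let $0<\eta\le1/L$ and suppose that $\|\theta^t\|\le D_\theta$ for every $t$.
\begin{enumerate}
\item[(a)] We have $\sqrt T\,\|\nabla F(\theta^T)\|\to0$. In particular, $\|\nabla F(\theta^T)\|\le K/\sqrt T$ for all large $T$.
\item[(b)] There is a fixed problem for which $\|\nabla F(\theta^T)\|$ does not tend to zero uniformly over such trajectories.
\end{enumerate}
\end{proposition}

Part (a) is a standard type of consequence of the \L{}ojasiewicz gradient inequality \citep[cf.][]{attouch}. The inequality says that if $F$ is real analytic near $a$, then there are $C>0$ and $\alpha\in(0,1)$ with $|F(\theta)-F(a)|^\alpha\le C\|\nabla F(\theta)\|$ for all $\theta$ near $a$ \citep[see][]{absil}. Our $F$ is real analytic because $\varphi$ is analytic and positive.

\begin{proof}
(a) Put $g_t=\|\nabla F(\theta^t)\|$. By \eqref{eq:descent}, $F(\theta^t)$ decreases to a limit $F_\infty$. Put $\gamma_t=F(\theta^t)-F_\infty$. If some $\gamma_t$ is zero, the gradients vanish from then on, so assume that all $\gamma_t>0$. Every subsequence of the iterates has a further subsequence converging to a point $a$ with $F(a)=F_\infty$. Along it, eventually $g_t/\gamma_t\ge\gamma_t^{\alpha-1}/C\to\infty$. Thus $g_t/\gamma_t\to\infty$ along the whole sequence, and \eqref{eq:descent} gives
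\[
\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\ge\frac{\gamma_t-\gamma_{t+1}}{\gamma_t^2}\ge\frac{\eta g_t^2}{2\gamma_t^2}\longrightarrow\infty .
\]
Hence $T\gamma_T\to0$. Since $g_T^2\le2\gamma_T/\eta$, the claim follows.

(b) Take $d=1$ and the single pair $z=(1,1)$, $\widetilde z=(\frac12,1)$. Then $F>0$, $F'(0)=-\frac38$, and $F(\theta)\to0$ as $\theta\to+\infty$. Since $r(0)=0\ne r(1)$, we can fix $\lambda$ with $F(1)>F(0)$, and then $v\in(0,1)$ with $F'(v)>0$. The component $(a,b)$ of $\{F'>0\}$ containing $v$ satisfies $0<a<b<\infty$ and $F'(a)=F'(b)=0$.

Set $D_x=1$ and $D_\theta=b$. Letting $h\to0$ in Lemma~\ref{lem:upper} shows that $F''\le L$ on $[a,b]$. The continuous map $\theta\mapsto\theta-\eta F'(\theta)$ is therefore nondecreasing on $[a,b]$ and fixes both endpoints, so it maps $[a,b]$ onto itself. For every $T$, some trajectory thus stays in $[a,b]$ and has $\theta^T=v$, where the gradient is the fixed positive number $F'(v)$.
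\end{proof}

\end{document}
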